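\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\T}{\mathcal{T}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\sgn}{sgn}

\title{On damping a neutral control system with global contraction\\
on a temporal tree: a solvability criterion and the critical case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimum-energy damping of a scalar pantograph equation of neutral type
on a compact temporal tree. The edge lengths are arbitrary, and the coefficients
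are bounded and measurable. We find an explicit condition on the neutral
coefficient that is necessary and sufficient for the problem to be solvable in
$W_2^1$ for every initial state and external force, with at most
finite-dimensional non-uniqueness. For coefficients that are constant on the
edges, the solution is unique if $|a_1|<q^{-1/2}$, or if $|a_1|>q^{-1/2}$ and the
neutral coefficient has no zeros on some path from the root to a leaf. Here $a_1$
is its value on the root edge and $q$ is the contraction ratio. Under the
restriction on edge lengths used in earlier work, this alternative is also
necessary for unique solvability with all lower-order coefficients and weights.
We also treat the critical value $|a_1|=q^{-1/2}$, for constant coefficients, no
external force and a nonzero initial state. On an interval there is then no
solution in $W_2^1$. On a tree having a path as above, there is one for at most
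one weight of the root edge, but a unique optimal trajectory always exists in
$W_r^1$, $1\le r<2$.
\end{abstract}

\noindent\textbf{Keywords:} pantograph equation, neutral type, temporal graph,
global delay, variational problem, optimal control.

\section{Introduction}

The problem of bringing a system with aftereffect to rest at the least cost goes
back to Krasovskii \cite{Kr}, who considered retarded equations with a constant
delay. Equations of neutral type were treated by Skubachevskii \cite{Sk}. Buterin
\cite{Bu1,Bu2} carried the problem over to temporal trees, whose edges are time
intervals and whose internal vertices are moments at which the process branches.
He showed that optimal trajectories satisfy conditions of Kirchhoff type at these
vertices. For a constant delay, his results cover neutral equations of any order
with nonsmooth coefficients and need no restriction on the size of the neutral
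term \cite{Bu2}.

A delay proportional to time behaves differently, because it vanishes at the
initial moment. On an interval, Rossovskii \cite{Ro} studied the problem
\begin{equation}\label{int}
\begin{gathered}
\int_0^T\bigl(y'(t)+ay'(t/q)+by(t)+cy(t/q)\bigr)^2dt\to\min,\\
y(0)=y_0,\qquad y(t)=0\quad\text{for } T/q\le t\le T,
\end{gathered}
\end{equation}
with real constants $a,b,c$ and $q>1$. We quote his result as it is stated in
\cite{Le2}.

\begin{theorem}[\cite{Ro}]\label{TR}
If $|a|\ne q^{-1/2}$, then problem \eqref{int} has exactly one solution in
$W_2^1[0,T]$.
\end{theorem}

Lednov extended this problem to graphs, with coefficients $a_j,b_j,c_j$ constant
on each edge $e_j$. For the retarded case $a_j=0$, he proved unique solvability on
a star \cite{Le1} and on an arbitrary tree \cite[Theorem~5]{Le2}. The latter paper
leaves the neutral case on a tree open. The strongest result on the neutral case
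that we know is \cite[Theorem~4.1]{Le3}. It gives unique solvability on a star
with root edge $e_1$, provided that
\begin{equation}\label{led}
|a_1|\ne q^{-1/2},\qquad |a_2|+\dots+|a_m|>0 .
\end{equation}
All three papers require each edge to be longer than the delay accumulated at its
end would need to reach back into the preceding edge; see \eqref{L} below. None of
them addresses necessity or the value $|a_1|=q^{-1/2}$, and we know of no result
on this value for general $b,c$ even on an interval.

In this paper we obtain the following results.
\begin{enumerate}
\item For any compact tree and any bounded measurable coefficients, one explicit
condition \eqref{Om} on the neutral coefficient is equivalent to solvability for
all initial states and external forces with at most finite-dimensional
non-uniqueness (Theorem~\ref{Tmain}). The neutral coefficient need not have a
limit at the root. The same theorem gives two sufficient conditions for
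uniqueness, and Example~\ref{Eker} shows that some additional condition is needed.
\item For coefficients constant on the edges, we prove unique solvability on any
tree if $|a_1|<q^{-1/2}$, or if $|a_1|>q^{-1/2}$ and all $a_j$ are nonzero along
some path from the root to a leaf. This contains the solvability theorems of
\cite{Le1,Le2,Le3} and Theorem~\ref{TR}. Under \eqref{L}, the alternative is
necessary for unique solvability with all $b_j,c_j$ and all weights
(Corollaries~\ref{Cconst} and~\ref{Cnec}).
\item Let $|a|=q^{-1/2}$ and $y_0\neq0$. Then problem \eqref{int} has no solution
in $W_2^1$, whatever $b$ and $c$ are. On a tree having a path as in item~2, the
critical problem without external force is solvable in $W_2^1$ for at most one
weight of the root edge, and this exception does occur. On such a tree there is
always a unique optimal trajectory in $W_r^1$, $1\le r<2$, and all minimizing
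sequences converge to it (Theorems~\ref{Tcrit} and~\ref{Trel}).
\end{enumerate}

Our reduction to a boundary value problem follows \cite{Bu1,Bu2,Le2,Le3}.
G\aa rding-type inequalities for equations with contractions were studied by
Rossovskii \cite{Ro96,Ro}. We analyse the principal part along the orbits of the
contraction, which is a classical method for weighted shift operators. See
\cite{An}, and \cite{KK,AKK} for one-sided invertibility of binomial operators
with an invertible shift. Our shift is many-to-one, and the terminal condition is
imposed on several branches. The quantity in our criterion is the reciprocal of
the diagonal of a discrete Green function. The use of this diagonal to control an
inverse operator is familiar from Sturm--Liouville and Jacobi operators
\cite{CS,HW}. Power series solutions of pantograph equations, used in the critical
case, are also classical \cite{Is}.

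Section~\ref{S2} states the results for a star. Section~\ref{S3} poses the problem
on a tree, and Section~\ref{S4} reduces it to a boundary value problem. The
criterion is proved in Section~\ref{S5}, and the critical case is treated in
Section~\ref{S6}.

\section{Star-shaped graph}\label{S2}

Let an edge $e_1$ of length $T_1$ be followed by edges $e_2,\dots,e_m$ of lengths
$T_j>(q-1)T_1$. Put $q_1(t)=t/q$ and $q_j(t)=(t-(q-1)T_1)/q$ for $j\ge2$. For real
constants $a_j,b_j,c_j$, set
\[
\ell_jy(t)=y_j'(t)+a_jy_j'(q_j(t))+b_jy_j(t)+c_jy_j(q_j(t)),\qquad 0<t<T_j,
\]
where $y_j(t)=y_1(t+T_1)$ for $t\le 0$ and $j\ge2$. Given weights $\alpha_j>0$,
consider the problem
\begin{equation}\label{star}
\sum_{j=1}^m\alpha_j\int_0^{T_j}(\ell_jy)^2dt\to\min,\qquad
y_1(0)=y_0,\qquad y_j=0\ \text{ on }[q_j(T_j),T_j],\quad j\ge 2,
\end{equation}
for $y_j\in W_2^1[0,T_j]$.

\begin{theorem}\label{Ts1}
Fix $q$, $T_j$ and $a_j$. Problem \eqref{star} has exactly one solution for all
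$b_j,c_j,\alpha_j,y_0$ if and only if either $|a_1|<q^{-1/2}$, or
$|a_1|>q^{-1/2}$ and $|a_2|+\dots+|a_m|>0$.
\end{theorem}

Thus the second condition in \eqref{led} is superfluous below the critical value
and cannot be dropped above it.

\begin{theorem}\label{Ts2}
Let $|a_1|=q^{-1/2}$, $|a_2|+\dots+|a_m|>0$ and $y_0\ne0$. With the other data
fixed, problem \eqref{star} is solvable for at most one value of $\alpha_1$. For
every $\alpha_1$, it has a unique minimizer among absolutely continuous
trajectories, and every minimizing sequence converges to it uniformly.
\end{theorem}

These are special cases of Corollary~\ref{Cnec} and of Theorems~\ref{Tcrit}
and~\ref{Trel}.

\section{Statement of the variational problem on a tree}\label{S3}

We number the tree as in \cite{Bu1,Le2}. A compact tree $\T$ has edges
$e_j=[v_{k_j},v_j]$ of lengths $T_j>0$, $j=1,\dots,m$. The root $v_0$ belongs only
to $e_1$, the vertices $v_1,\dots,v_d$ are internal, and $v_{d+1},\dots,v_m$ are
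the leaves. We write $V_j=\{\nu:k_\nu=j\}$. An interval corresponds to $m=1$,
$d=0$. The restriction of a function $y$ to $e_j$ is denoted by $y_j(t)$,
$0\le t\le T_j$, where $t$ increases away from the root. The space $W_r^1(\T)$
consists of the \emph{continuous} real functions on $\T$ with
$y_j\in W_r^1[0,T_j]$. An unmarked norm is that of $L_2(\T)$.

Let $|x|$ be the distance from $x\in\T$ to the root. A \emph{scenario} is a path
$[v_0,v_j]$ ending at a leaf. We identify it with $[0,|v_j|]$, and $e_1$ with
$[0,T_1]$. For fixed $q>1$, the \emph{global contraction} $\sigma:\T\to\T$ sends
$x$ to the point of $[v_0,x]$ at distance $|x|/q$ from the root.

Let $a,b,c\in L_\infty(\T)$ be real. The control system is
\begin{equation}\label{sys}
\ell y:=Ay'+by+c\,(y\circ\sigma)=u+f,\qquad Ah:=h+a\,(h\circ\sigma),
\end{equation}
where $u\in L_2(\T)$ is the control and $f\in L_2(\T)$ is a given external force.
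The trajectory is required to vanish on the closed set
\[
Z=\bigcup_{j=d+1}^m[\sigma v_j,v_j].
\]
Put
\[
\V=\{y\in W_2^1(\T):\ y=0\text{ on }Z\},\qquad \W=\{w\in\V:\ w(v_0)=0\}.
\]
With $\alpha$ equal to a constant $\alpha_j>0$ on $e_j$, the variational problem is
\begin{equation}\label{var}
\J(y):=\int_\T\alpha\,(\ell y-f)^2dx\to\min,\qquad y\in\V,\quad y(v_0)=y_0 .
\end{equation}
Since $|x|\ge T_1/q$ on $Z$, the function $\Phi(x)=\max\{1-q|x|/T_1,0\}$ lies in
$\V$, and the admissible set is $y_0\Phi+\W$.

The problem of \cite{Le2} is the case in which $a=0$, $f=0$, the coefficients
$b_j,c_j$ are constant, and
\begin{equation}\label{L}
T_j>(q-1)|v_{k_j}|,\qquad j=2,\dots,m.
\end{equation}
We assume \eqref{L} only where we say so. Without it, the delay may reach back
through several vertices, and $Z$ may meet internal edges.

Our criterion involves two functions on $\T\setminus\{v_0\}$, determined by $a$,
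$q$ and the tree. The first one depends on the past of a point:
\begin{equation}\label{om-}
\omega_-(x)=\Bigl(\sum_{n=0}^\infty q^n\prod_{k=0}^{n-1}a^2(\sigma^kx)\Bigr)^{-1}\in[0,1].
\end{equation}
The second one depends on its future:
\begin{equation}\label{om+}
\omega_+(x)=\infty\quad(x\in Z),\qquad
\omega_+(x)=q\sum_{z:\,\sigma z=x}a^2(z)\,\frac{\omega_+(z)}{1+\omega_+(z)}\quad(x\notin Z).
\end{equation}
Here $\infty/(1+\infty)=1$. Since $|z|=q|x|$, the recursion ends after finitely
many steps. Both functions are measurable and, up to null sets, independent of the
representative of $a$. The criterion is
\begin{equation}\label{Om}
\essinf_{x\in e_1}\,\bigl(\omega_-(x)+\omega_+(x)\bigr)>0. \tag{$\Omega$}
\end{equation}

We call a scenario \emph{neutral} if $1/a$ is essentially bounded on it. We call
it \emph{reversible} if, on each of its edges, either $1/a_j\in L_\infty$, or
$a_j=0$ and $c_j\ne0$ a.e. For constant coefficients, reversibility just means
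that $|a_j|+|c_j|>0$ along the scenario.

\section{Reduction to a boundary value problem}\label{S4}

The bounded operator $h\mapsto h\circ\sigma$ in $L_2(\T)$ has the adjoint
$Sh(x)=q\sum_{\sigma z=x}h(z)$. For $u\in L_2(\T)$ put
\begin{equation}\label{PQ}
P=\alpha u+S(\alpha au),\qquad Q=\alpha bu+S(\alpha cu).
\end{equation}
Then
\begin{equation}\label{weak}
\int_\T\alpha u\,\ell w\,dx=\int_\T(Pw'+Qw)\,dx,\qquad w\in\V.
\end{equation}
The interior points of $e_j$ outside $Z$ form an interval $(0,l_j)$ with
$0\le l_j\le T_j$, and $l_1\ge T_1/q$. If $v_j\notin Z$, then $l_j=T_j$ and
$l_\nu>0$ for $\nu\in V_j$. Consider the relations
\begin{gather}
P_j\in W_2^1[0,l_j],\qquad -P_j'+Q_j=0\ \text{ on }(0,l_j),\qquad\text{whenever } l_j>0,\label{eq}\\
P_j(T_j)=\sum_{\nu\in V_j}P_\nu(0)\qquad\text{for every internal vertex }v_j\notin Z.\label{kir}
\end{gather}
The boundary value problem $\B$ is to find $y\in\V$ with $y(v_0)=y_0$ such that
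\eqref{eq} and the Kirchhoff-type conditions \eqref{kir} hold for $u=\ell y-f$.

\begin{lemma}\label{Lgreen}
A function $u\in L_2(\T)$ satisfies $\int_\T\alpha u\,\ell w\,dx=0$ for all
$w\in\W$ if and only if \eqref{eq} and \eqref{kir} hold. In that case
\begin{equation}\label{green}
\int_\T\alpha u\,\ell w\,dx=-P_1(0)\,w(v_0),\qquad w\in\V .
\end{equation}
\end{lemma}

\begin{proof}
If the integral vanishes on $\W$, then test functions supported in a single
interval $(0,l_j)$ give \eqref{eq}, by \eqref{weak}. Whenever \eqref{eq} holds,
integration by parts turns \eqref{weak} into
\[
\int_\T\alpha u\,\ell w\,dx=-P_1(0)w(v_0)
+\sum_{1\le j\le d,\ v_j\notin Z}w(v_j)\Bigl(P_j(T_j)-\sum_{\nu\in V_j}P_\nu(0)\Bigr),
\]
because the remaining boundary terms are taken at points of $Z$. The values
$w(v_j)$ in this sum can be prescribed independently for $w\in\W$. All the
assertions follow.
\end{proof}

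\begin{theorem}\label{Teq}
A function solves problem \eqref{var} if and only if it solves $\B$. If a solution
$y$ exists, then the set of all solutions is $y+\N$, where
\[
\N=\{w\in\W:\ \ell w=0\}.
\]
In particular, there is at most one optimal control.
\end{theorem}

\begin{proof}
The function $y=y_0\Phi+w$ is optimal exactly when $\ell w$ is the point of the
subspace $\ell\W$ nearest to $f-y_0\ell\Phi$ in the norm with weight $\alpha$.
There is at most one such point. It is characterized by the orthogonality of
$\ell y-f$ to $\ell\W$, so Lemma~\ref{Lgreen} applies.
\end{proof}

If $a=0$, $f=0$ and $b_j,c_j$ are constant, then $P=\alpha\ell y$. In this case
\eqref{eq} gives $y_j\in W_2^2[0,l_j]$, and under \eqref{L} the problem $\B$ is
the one studied in \cite{Le2}.

\section{The solvability criterion}\label{S5}

We first determine when the principal part $A$ is bounded below on
\[
H=\{h\in L_2(\T):\ h=0\text{ a.e. on }Z\}.
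\]
From now on, $I_n=(q^{-n-1}T_1,\,q^{-n}T_1)\subset e_1$ for $n\ge0$.

\begin{lemma}\label{Lkey}
The estimate $\|h\|\le C\|Ah\|$ holds on $H$ with some $C$ if and only if
\eqref{Om} holds. If $\essinf_{e_1}\omega_->0$, then also
\begin{equation}\label{loc}
\|h\|_{L_2(0,\delta)}\le C\|Ah\|_{L_2(0,\delta)},\qquad h\in L_2(0,\delta),\quad 0<\delta\le T_1,
\end{equation}
with $C$ independent of $\delta$.
\end{lemma}

\begin{proof}
Put $\varphi=|x|^{1/2}h$, $\psi=|x|^{1/2}Ah$ and $\theta=\sqrt q\,a$. Then
\begin{equation}\label{rec}
\psi(x)=\varphi(x)+\theta(x)\varphi(\sigma x).
\end{equation}
For $s\in I_0$, let $O_s=\{x\in\T:|x|\in q^{\mathbb Z}s\}$. We have
\begin{equation}\label{fib}
\|h\|^2=\int_{I_0}\sum_{x\in O_s}\varphi^2(x)\,\frac{ds}{s},\qquad
\|Ah\|^2=\int_{I_0}\sum_{x\in O_s}\psi^2(x)\,\frac{ds}{s}.
\end{equation}
The set $O_s$ consists of the points $x_n=q^{-n}s\in e_1$, $n\ge0$, and of a
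finite set $O_s^+$ outside $e_1$. The size of $O_s^+$ is bounded independently of
$s$. We write $\varphi_n,\psi_n,\theta_n$ for the values at $x_n$.

\smallskip
\emph{Step 1: the meaning of $\omega_+$.} For $x\in O_s\setminus Z$, let $D(x)$ be
the finite set of all $z$ such that $\sigma^kz=x$ for some $k\ge1$. We claim that
if $\varphi$ vanishes on $Z$, then
\begin{equation}\label{dp}
\sum_{z\in D(x)}\psi^2(z)\ge\omega_+(x)\varphi^2(x),
\end{equation}
with equality when
\begin{equation}\label{opt}
\varphi(z)=-\frac{\theta(z)\varphi(\sigma z)}{1+\omega_+(z)},\qquad z\in D(x).
\end{equation}
Note that \eqref{opt} gives $\varphi(z)=0$ for $z\in Z$.

We use induction in order of decreasing $|x|$. Let $\sigma z=x$. If $z\in Z$, then
$\psi^2(z)=\theta^2(z)\varphi^2(x)$, and under \eqref{opt} the points beyond $z$
contribute nothing. If $z\notin Z$, then $z$ and $D(z)$ together contribute at
least
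\[
\bigl(\varphi(z)+\theta(z)\varphi(x)\bigr)^2+\omega_+(z)\varphi^2(z)
\ge\theta^2(z)\frac{\omega_+(z)}{1+\omega_+(z)}\,\varphi^2(x),
\]
with equality throughout under \eqref{opt}. Summing over $z$ and using
\eqref{om+} proves the claim.

\smallskip
\emph{Step 2: sufficiency.} Put $F_n=1/\omega_-(x_n)\in[1,\infty]$ and
$G_n=1/\omega_+(x_n)\in[0,\infty]$. The point $x_{n+1}$ is not in $Z$, and $x_n$
is its only preimage. Hence, with $0\cdot\infty=0$,
\begin{equation}\label{FG}
F_n=1+\theta_n^2F_{n+1},\qquad \frac1{G_{n+1}}=\frac{\theta_n^2}{1+G_n}.
\end{equation}
By \eqref{Om}, there is $M\ge1$ such that $\min\{F_n,G_n\}\le M$ for all $n$ and
almost all $s$. Let $h\in H$. Fix such an $s$ for which also
$\varphi\in\ell_2(O_s)$ and $\varphi=0$ on $O_s\cap Z$. Put
\[
\rho=\sqrt{M/(M+1)}<1,\qquad \Psi^2=\sum_{x\in O_s}\psi^2(x).
\]

If $G_{n+1}<F_{n+1}$, then $G_{n+1}$ is finite. So $\theta_n\ne0$, and
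\[
1+G_n=\theta_n^2G_{n+1}<\theta_n^2F_{n+1}=F_n-1 ,
\]
whence $G_n<F_n$. Therefore there is $N=N(s)\in\{0,1,\dots,\infty\}$ such that
\[
G_n\le M\quad\text{for }n<N,\qquad F_n\le M\quad\text{for }n\ge N.
\]

For $n\ge N$, put $\xi_n=|\varphi_n|/\sqrt{F_n}$. Since
$\theta_n^2F_{n+1}/F_n=1-1/F_n\le\rho^2$, relation \eqref{rec} gives
$\xi_n\le|\psi_n|+\rho\,\xi_{n+1}$. The sequence $\xi$ is square summable, so the
triangle inequality in $\ell_2$ yields
\begin{equation}\label{tail}
\sum_{n\ge N}\varphi_n^2\le M\sum_{n\ge N}\xi_n^2\le\frac{M}{(1-\rho)^2}\sum_{n\ge N}\psi_n^2 .
\end{equation}

For $n<N$, put $\xi_n=|\varphi_n|/\sqrt{1+G_n}$. If $n+1<N$, then
$\theta_n^{-2}=G_{n+1}/(1+G_n)$. Solving \eqref{rec} for $\varphi_{n+1}$, we get
\[
\xi_{n+1}\le\sqrt{\frac{G_{n+1}}{1+G_{n+1}}}\;\bigl(|\psi_n|+\xi_n\bigr)\le|\psi_n|+\rho\,\xi_n .
\]
If $N>0$, then $\xi_0^2\le\sum_{O_s^+}\psi^2$. Indeed, either $x_0\in Z$ and
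$\xi_0=0$, or $\xi_0^2\le\omega_+(x_0)\varphi_0^2$ and \eqref{dp} applies.
Consequently,
\[
\sum_{n<N}\varphi_n^2\le(M+1)\sum_{n<N}\xi_n^2\le\frac{M+1}{(1-\rho)^2}\,\Psi^2 .
\]

The values of $\varphi$ on $O_s^+$ are obtained from $\varphi_0$ and $\psi$ by a
bounded number of applications of \eqref{rec}. Thus
$\sum_{O_s}\varphi^2\le C^2\Psi^2$ with $C$ independent of $s$, and \eqref{fib}
gives $\|h\|\le C\|Ah\|$.

If $\essinf_{e_1}\omega_->0$, we can choose $M$ so that $F_n\le M$ for all $n$.
Then \eqref{tail} holds for every $N$ and every square summable $\varphi$. Taking
for $N$ the first index with $x_N<\delta$ and integrating in $s$, we obtain
\eqref{loc}.

\smallskip
\emph{Step 3: necessity.} Suppose that \eqref{Om} fails, and let $\varepsilon>0$.
There are $n$ and a set $X\subset I_0$ of positive measure such that
$\omega_-(x_n)+\omega_+(x_n)<\varepsilon$ for $s\in X$. In particular,
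$x_n\notin Z$. Put $\pi_0=1$ and $\pi_k=(-1)^k\theta_n\cdots\theta_{n+k-1}$. By
\eqref{om-}, after shrinking $X$ we can find $K$ such that
\[
\Sigma:=\sum_{k=0}^K\pi_k^2>1/\varepsilon,\qquad s\in X.
\]
For $s\in X$, set $\varphi_i=0$ for $i>n+K$. Determine
$\varphi_{n+K},\dots,\varphi_n$ from \eqref{rec} with $\psi_{n+k}=\pi_k/\Sigma$,
$0\le k\le K$. Then
\[
\varphi_n=\sum_{k=0}^K\pi_k\psi_{n+k}=1,\qquad \sum_{i\ge n}\psi_i^2=1/\Sigma<\varepsilon .
\]
The rest of $O_s$ is $D(x_n)$, where we define $\varphi$ by \eqref{opt}. It
contributes $\omega_+(x_n)<\varepsilon$ to $\sum\psi^2$. For $s\notin X$, set
$\varphi=0$ on $O_s$.

The function $\varphi$ is bounded and measurable, and it vanishes on $Z$ and near
the root. By \eqref{fib}, the corresponding $h\in H$ is nonzero and satisfies
$\|Ah\|^2\le2\varepsilon\|h\|^2$. Since $\varepsilon$ is arbitrary, $A$ is not
bounded below.
\end{proof}

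The next lemma collects what the method of steps gives away from the root.

\begin{lemma}\label{Lsteps}
Let $y\in W_1^1(\T)$ and $\ell y\in L_2(\T)$. Put $\T_\delta=\{x:|x|\ge\delta\}$,
where $0<\delta\le T_1$.
\begin{enumerate}
\item[(a)] $\|y\|_{W_2^1(\T_\delta)}\le C_\delta\bigl(\|y\|_{W_2^1[\delta/q,\delta]}+\|\ell y\|\bigr)$
whenever the right-hand side is finite.
\item[(b)] If $y=0$ on $Z$ and some scenario is neutral, then
$\|y\|_{W_2^1(\T_\delta)}\le C_\delta\|\ell y\|$.
\item[(c)] If $y=0$ on $Z$ and $\ell y=0$ for $|x|>s$, where $s\ge0$, then $y=0$
at all points with $|x|\ge s/q$ of every reversible scenario.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Work on one scenario. On its part $[q^k\delta,q^{k+1}\delta]$, $k\ge0$, the
function $y$ solves the linear ordinary differential equation
\[
y'(t)+b(t)y(t)=\ell y(t)-a(t)y'(t/q)-c(t)y(t/q).
\]
The initial value and the right-hand side are controlled by the preceding step.
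Finitely many steps cover the scenario.

(b) On a neutral scenario $[0,L]$ we have $y=0$ on $[L/q,L]$ and
\[
y'(t)+\frac{c(qt)}{a(qt)}\,y(t)=\frac{(\ell y-y'-by)(qt)}{a(qt)},\qquad 0<t<L/q.
\]
Solving from right to left on $[q^{-k-1}L,q^{-k}L]$, $k=1,2,\dots$, we get
$\|y\|_{W_2^1[\delta/q,L]}\le C_\delta\|\ell y\|$. Now apply (a).

(c) On a reversible scenario $[0,L]$, let $\tau\le L/q$ be the least number such
that $y=0$ on $[\tau,L]$. Suppose that $\tau>s/q$. For $t<\tau$ close to $\tau$,
the points $qt$ lie in a single edge and $qt>\max\{\tau,s\}$. Hence
\[
a(qt)y'(t)+c(qt)y(t)=0
\]
for almost all such $t$. Since $y(\tau)=0$, either alternative in the definition
of reversibility forces $y=0$ in a left neighbourhood of $\tau$. This contradicts
the choice of $\tau$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{Tmain}
Let $\T$ be any compact tree as in Section~\ref{S3}, let $a,b,c\in L_\infty(\T)$,
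and let $\alpha_j>0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] Condition \eqref{Om} holds.
\item[(ii)] There is $C$ such that
$\|w\|_{W_2^1(\T)}\le C(\|\ell w\|+\|w\|)$ for all $w\in\W$.
\item[(iii)] The problem $\B$, or equivalently \eqref{var}, is solvable for all
$y_0\in\R$ and $f\in L_2(\T)$, and $\dim\N<\infty$.
\end{enumerate}
When they hold, one of the solutions satisfies
\begin{equation}\label{est}
\|y\|_{W_2^1(\T)}\le C\bigl(|y_0|+\|f\|\bigr),
\end{equation}
with $C$ independent of $y_0$ and $f$. The solution is unique if, in addition,
$\essinf_{e_1}\omega_->0$ or some scenario is reversible.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). If $w\in\W$, then $w'\in H$. By Lemma~\ref{Lkey},
\[
\|w'\|\le C\|Aw'\|\le C'(\|\ell w\|+\|w\|).
\]

(ii)$\Rightarrow$(i). The subspace $H_0=\{w':w\in\W\}$ consists of those $h\in H$
whose integral along every scenario is zero. It is therefore closed and of finite
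codimension in $H$. Let $\Pi$ be the orthogonal projection onto $H_0$.

Fix $h\in H$ and put $r_k(x)=\sgn\sin(2\pi k\log_q|x|)$, $k\in\mathbb N$. Then
$|r_k|=1$ a.e. and $r_k\circ\sigma=r_k$, so that $A(r_kh)=r_kAh$. Moreover,
$r_kh\to0$ weakly. Since $I-\Pi$ has finite rank on $H$, we have
$\|r_kh-\Pi(r_kh)\|\to0$. Let $w_k\in\W$ be the function with $w_k'=\Pi(r_kh)$.
Integration is a compact operator, so $\|w_k\|\to0$. It follows that
$\|w_k'\|\to\|h\|$ and $\|\ell w_k\|\to\|Ah\|$. Applying (ii) to $w_k$ gives
$\|h\|\le C\|Ah\|$, and Lemma~\ref{Lkey} yields \eqref{Om}.

(ii)$\Leftrightarrow$(iii). By the proof of Theorem~\ref{Teq}, solvability for all
data means that every element of $L_2(\T)$ has a nearest point in $\ell\W$. This
holds exactly when $\ell\W$ is closed. We use Peetre's lemma
\cite[Chapter~2, Lemma~5.1]{LM}: if $X,X_0,Y$ are Hilbert spaces and $X$ is
compactly embedded in $X_0$, then a bounded operator $L:X\to Y$ has closed range
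and finite-dimensional kernel if and only if
$\|w\|_X\le C(\|Lw\|_Y+\|w\|_{X_0})$ on $X$. It remains to take $X=\W$,
$X_0=Y=L_2(\T)$ and $L=\ell$.

Under these conditions, $\ell$ maps the orthogonal complement of $\N$ in $\W$
isomorphically onto $\ell\W$. Choose $w$ in this complement so that $\ell w$ is
the projection of $f-y_0\ell\Phi$ onto $\ell\W$. Then $y=y_0\Phi+w$ satisfies
\eqref{est}.

Finally, let $w\in\N$. If $\essinf_{e_1}\omega_->0$, then \eqref{loc} and
$w(v_0)=0$ give
\[
\|w'\|_{L_2(0,\delta)}\le C\|bw+c\,(w\circ\sigma)\|_{L_2(0,\delta)}\le C'\delta\,\|w'\|_{L_2(0,\delta)},
\]
so $w=0$ near the root. If some scenario is reversible, the same follows from
Lemma~\ref{Lsteps}(c) with $s=0$. In both cases $w=0$ by Lemma~\ref{Lsteps}(a).
\end{proof}

For $a=0$ we have $\omega_-=1$. Thus \cite[Theorem~5]{Le2} holds without the
restriction \eqref{L}. The next example shows that \eqref{Om} allows $a$ to
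oscillate across the critical value, and that \eqref{Om} alone does not imply
uniqueness.

\begin{example}\label{Eker}
Let $\T=[0,T]$, $E=\bigcup_{n\ge0}(q^{-n-1}T,\,q^{-n-1/2}T)$ and
$a=-\mathbf 1_E$. Outside $E$ we have $\omega_-=1$. On $E$ we have
$\omega_+\ge q-1$, because the map $\omega\mapsto q\omega/(1+\omega)$ preserves
$[q-1,\infty]$. Hence \eqref{Om} holds.

Define $w\in\W$ by $w(t)=\int_0^t\mathbf 1_E\,ds$ for $t\le q^{-3/2}T$ and by
linear interpolation on $[q^{-3/2}T,q^{-1}T]$. Then $Aw'$ is bounded and supported
in $[q^{-3/2}T,q^{-1/2}T]$, where $w(t/q)$ has a positive lower bound. Take $b=0$.
Let $c=-Aw'/(w\circ\sigma)$ on this segment and $c=0$ elsewhere. Then
$0\ne w\in\N$.
\end{example}

When $a$ is constant on the edges, the criterion becomes the alternative
\begin{equation}\label{alt}
|a_1|<q^{-1/2},\qquad\text{or}\qquad |a_1|>q^{-1/2}\ \text{ and some scenario is neutral}.
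\end{equation}

\begin{corollary}\label{Cconst}
Let $a$ be constant on each edge, let $b,c\in L_\infty(\T)$, and let $\alpha_j>0$.
If \eqref{alt} holds, then $\B$ has exactly one solution for all $y_0$ and $f$,
and this solution satisfies \eqref{est}. Conversely, if \eqref{L} holds and $\B$
has exactly one solution for all $y_0$ and $f$, then \eqref{alt} holds.
\end{corollary}

\begin{proof}
Put $\vartheta=qa_1^2$. On $e_1$ we have $\omega_-=\max\{1-\vartheta,0\}$ and
\[
\omega_+(t/q)=\vartheta\,\frac{\omega_+(t)}{1+\omega_+(t)}.
\]
If $\vartheta<1$, then $\omega_-$ is a positive constant on $e_1$, and
Theorem~\ref{Tmain} gives unique solvability. If $\vartheta=1$, then $\omega_-=0$
and $\omega_+\le1/n$ on $I_n$ for $n\geq 1$, so \eqref{Om} fails.

Let $\vartheta>1$. Then $\omega_-=0$ and
$\omega_+(t/q)\ge\min\{\omega_+(t),\vartheta-1\}$. On $I_0$, the function
$\omega_+$ takes finitely many values. Hence \eqref{Om} is equivalent to
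$\omega_+>0$ a.e. on $I_0$. By \eqref{om+}, $\omega_+(x)>0$ exactly when
\begin{equation}\label{chain}
x=\sigma^nz\quad\text{for some } z\in Z,\ n\ge0,\quad\text{with}\quad\prod_{k=0}^{n-1}a(\sigma^kz)\ne0 .
\end{equation}
A neutral scenario provides such a chain for almost every $x\in I_0$. It is also
reversible, so Theorem~\ref{Tmain} again gives unique solvability.

Conversely, \eqref{L} says that $|v_j|>q|v_{k_j}|$ for $j\ge2$. Hence $Z$ lies in
the edges ending at leaves. Moreover, a chain $z,\sigma z,\dots,\sigma^{n-1}z$
with $z\in Z$ and $\sigma^nz\in I_0$ that avoids the vertices meets every edge,
other than $e_1$, of the scenario through $z$. So \eqref{chain} for such a chain,
together with $a_1\ne0$, makes this scenario neutral.
\end{proof}

\section{The critical case}\label{S6}

Throughout this section $f=0$, and $a_1,b_1,c_1$ are constants. On the other edges
the coefficients may still be bounded and measurable. Theorem~\ref{Tmain} shows
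that for $|a_1|=q^{-1/2}$ the problem is ill-posed for general forces, but it does
not decide the case $f=0$. We use the fact that at the critical value both the
equation and its adjoint have only analytic solutions on the root edge.

\begin{lemma}\label{Lent}
Let $|\kappa|\le q^{-1/2}$, $\beta,\gamma\in\R$ and $T>0$.
\begin{enumerate}
\item[(a)] For $g\in L_\infty(0,T)$, the equation $h(t)+\kappa h(t/q)=g(t)$ has
exactly one solution in $L_2(0,T)$. It satisfies
$\|h\|_{L_\infty(0,t)}\le(1-|\kappa|)^{-1}\|g\|_{L_\infty(0,t)}$ for $0<t\le T$.
\item[(b)] For an entire function $g$, the equation
\begin{equation}\label{vol}
h(t)+\kappa h(t/q)+\int_0^t\bigl(\beta h(s)+\gamma h(s/q)\bigr)ds=g(t)
\end{equation}
has exactly one solution in $L_2(0,T)$, and it extends to an entire function.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The series $\sum_{n\ge0}(-\kappa)^ng(q^{-n}t)$ is a solution with the stated
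bound. Any solution of the homogeneous equation satisfies
\[
\|h\|^2_{L_2(0,T)}=(q\kappa^2)^n\|h\|^2_{L_2(0,q^{-n}T)}\to0\quad\text{as }n\to\infty.
\]

(b) Let $g=\sum g_nt^n$. Define $h_0=g_0/(1+\kappa)$ and
\[
(1+\kappa q^{-n})h_n=g_n-\frac{\beta+\gamma q^{1-n}}{n}\,h_{n-1},\qquad n\ge1.
\]
For each $R>0$ we have
$|h_n|R^n\le C|g_n|R^n+(CR/n)|h_{n-1}|R^{n-1}$, so the sequence $|h_n|R^n$ is
bounded. Thus $\sum h_nt^n$ is an entire solution.

If $h\in L_2(0,T)$ solves \eqref{vol} with $g=0$, then the integral term is
bounded. By (a), $\mu(t)=\|h\|_{L_\infty(0,t)}$ is finite and satisfies
$\mu(t)\le C\int_0^t\mu(s)\,ds$. Gronwall's inequality gives $h=0$.
\end{proof}

\begin{lemma}\label{Ladj}
Let $|a_1|\ge q^{-1/2}$. There is an entire function $p\not\equiv0$, depending
only on $a_1,b_1,c_1$ and $q$, such that every $u\in L_2(\T)$ obeying \eqref{eq}
satisfies $\alpha_1u=P_1(0)\,p$ on $e_1$. If $b_1=c_1=0$, then $p$ is constant.
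\end{lemma}

\begin{proof}
Put $h=\alpha_1u_1$. On $(0,T_1/q)$ we have $P_1(t)=h(t)+qa_1h(qt)$ and
$Q_1(t)=b_1h(t)+qc_1h(qt)$. Integrating \eqref{eq} from $0$ to $t/q$, we obtain
\[
qa_1h(t)+h(t/q)-\int_0^t\bigl(c_1h(s)+q^{-1}b_1h(s/q)\bigr)ds=P_1(0),\qquad 0<t<T_1 .
\]
After division by $qa_1$, this is \eqref{vol} with $\kappa=1/(qa_1)$, and
$|\kappa|\le q^{-1/2}$. Let $p$ be the solution for the right-hand side $1$ in
place of $P_1(0)$, and apply Lemma~\ref{Lent}(b).
\end{proof}

\begin{theorem}\label{Tcrit}
Let $f=0$ and $y_0\ne0$, and let $a_1,b_1,c_1$ be constants with $|a_1|=q^{-1/2}$.
\begin{enumerate}
\item[(a)] Problem \eqref{var} has at most one solution. On $e_1$, this solution
coincides with an entire function.
\item[(b)] If $|v_j|<qT_1$ for some leaf $v_j$, then there is no solution. In
particular, the condition of Theorem~\ref{TR} is necessary for the solvability of
\eqref{int} with $y_0\ne0$, whatever $b$ and $c$ are.
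\item[(c)] If some scenario is reversible and all other data are fixed, then a
solution exists for at most one value of $\alpha_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $y\in\V$, the function $h=y_1'$ satisfies \eqref{vol} on $(0,T_1)$ with
\[
\kappa=a_1,\qquad\beta=b_1,\qquad\gamma=c_1/q,\qquad g=\ell y-(b_1+c_1)y(v_0).
\]
If $y$ solves \eqref{var}, then $g$ is entire by Theorem~\ref{Teq} and
Lemma~\ref{Ladj}. Hence $y_1$ is entire by Lemma~\ref{Lent}(b). If $y\in\N$, then
$g=0$. Hence $y_1=0$, and $y=0$ by Lemma~\ref{Lsteps}(a).

(b) The set $Z$ contains a subinterval of $e_1$. By (a), a solution would vanish
on all of $e_1$, which contradicts $y_0\ne0$.

(c) Let $y$ and $\tilde y$ be solutions for the weights $\alpha_1$ and
$\tilde\alpha_1$, and let $\lambda$ and $\tilde\lambda$ be the corresponding
values of $P_1(0)$. By \eqref{green}, $\J(y)=-\lambda y_0$. If $\lambda=0$, then
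$\ell y=0$, and Lemma~\ref{Lsteps}(c) gives $y_0=0$. So $\lambda\ne0$, and
likewise $\tilde\lambda\ne0$.

Dividing \eqref{green} by $\lambda$ and using Lemma~\ref{Ladj}, we get
\[
\int_{e_1}p\,\ell w\,dx+\sum_{j\ge2}\alpha_j\int_{e_j}\ell(y/\lambda)\,\ell w\,dx=-w(v_0),\qquad w\in\V .
\]
The same identity holds with $\tilde y/\tilde\lambda$ in place of $y/\lambda$.
Subtract the two identities and take $w=y/\lambda-\tilde y/\tilde\lambda$. This
gives $\ell w=0$ for $|x|>T_1$. By Lemma~\ref{Lsteps}(c), $w=0$ on $I_0$. Since
$w_1$ is entire, $w=0$ on $e_1$. Therefore
$0=\ell w=(1/\alpha_1-1/\tilde\alpha_1)\,p$ on $e_1$, and
$\alpha_1=\tilde\alpha_1$.
\end{proof}

\begin{example}
The exceptional weight in (c) can occur. Let $q=4$, $m=2$, $T_1=1$ and $T_2=7$, so
that $\T=[0,8]$ and $Z=[2,8]$. Take
\[
a_1=\tfrac12,\qquad a_2=\tfrac16,\qquad b=c=0,\qquad\alpha_1=1,\qquad\alpha_2=27.
\]
For $y(t)=\min\{t-1,0\}$, the control equals $3/2$ on $(0,1)$, $1/6$ on $(1,4)$
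and $0$ on $(4,8)$. Formula \eqref{PQ} gives $P=9/2$ and $Q=0$ on $(0,2)$. Thus
$y$ solves $\B$ with $y_0=-1$.
\end{example}

We can now show that \eqref{alt} is necessary even when no external force is
allowed.

\begin{corollary}\label{Cnec}
Let \eqref{L} hold, and let $a$ be constant on each edge. Problem \eqref{var} with
$f=0$ has exactly one solution for all constants $b_j,c_j$, all $\alpha_j>0$ and
all $y_0$ if and only if \eqref{alt} holds.
\end{corollary}

\begin{proof}
Sufficiency is part of Corollary~\ref{Cconst}. If $|a_1|=q^{-1/2}$, take $b_j=0$
and $c_j=1$. Every scenario is then reversible, and Theorem~\ref{Tcrit}(c) shows
that there is no solution for $y_0=1$ and a suitable $\alpha_1$.

Suppose that $|a_1|>q^{-1/2}$ and no scenario is neutral. Take $b=c=0$. Each
$h\in L_2(I_0)$ extends uniquely to a solution of $Ah=0$ on $\T$. The extension is
square integrable, because
$\|h\|_{L_2(I_n)}=(\sqrt q\,|a_1|)^{-n}\|h\|_{L_2(I_0)}$. It vanishes a.e. on $Z$,
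because every chain from $Z$ to $I_0$ that avoids the vertices meets an edge with
$a_j=0$, as in the proof of Corollary~\ref{Cconst}. These extensions form an
infinite-dimensional subspace of $H$, and $H_0$ has finite codimension in $H$.
Hence $\dim\N=\infty$, and the solution is never unique.
\end{proof}

\begin{example}
Above the critical value, existence can fail too. In problem \eqref{star}, let
$|a_1|>q^{-1/2}$, $b_1=c_1=0$, $a_2=\dots=a_m=0$ and $c_2\ne0$. If a solution
exists, then $u_1$ is constant by Lemma~\ref{Ladj}. The function $P_1$ equals
$\alpha_1(1+qa_1)u_1$ to the left of $T_1/q$ and $\alpha_1u_1$ to the right. Its
continuity forces $u_1=0$. Then $\J(y)=0$ by \eqref{green}, and $y_0=0$ by
Lemma~\ref{Lsteps}(c).
\end{example}

Finally, we identify the trajectory that replaces the missing solution at the
critical value. Put
\[
\widehat\V=\{y\in W_1^1(\T):\ y=0\text{ on }Z,\ \ \ell y\in L_2(\T)\}.
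\]

\begin{theorem}\label{Trel}
Let $f=0$, let $a_1,b_1,c_1$ be constants with $|a_1|=q^{-1/2}$, and let some
scenario be neutral. For every $y_0$, the functional $\J$ has a unique minimizer
$\hat y$ on the set $\{y\in\widehat\V:y(v_0)=y_0\}$. It has the following
properties.
\begin{enumerate}
\item[(a)] It is the only solution of $\B$ when $\V$ is replaced by $\widehat\V$.
Moreover, $\|\hat y\|_{W_r^1(\T)}\le C_r|y_0|$ for $1\le r<2$.
\item[(b)] $\J(\hat y)$ equals the infimum in \eqref{var}. Every minimizing
sequence of \eqref{var} converges to $\hat y$ in $W_r^1(\T)$ for $1\le r<2$, and
its controls converge in $L_2(\T)$.
\item[(c)] On $e_1$ we have $\hat y'(t)=t^{-1/2}\zeta(t)+g(t)$, where $g$ is
bounded, $\zeta\in L_2(I_0)$ and $\zeta(t/q)=-\sgn(a_1)\,\zeta(t)$. Problem
\eqref{var} is solvable if and only if $\zeta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: an a priori estimate.} Let $y\in\widehat\V$. Put
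\[
U=\|\ell y\|,\qquad d_n=\|y'\|_{L_2(I_n)},\qquad \eta_n=\|\ell y\|_{L_2(I_n)},\qquad
\mu_N=\max_{[0,q^{-N}T_1]}|y|<\infty.
\]
By Lemma~\ref{Lsteps}(b), $d_n\le C_nU$ and $|y(q^{-n}T_1)|\le C_nU$ for each $n$.
Since $qa_1^2=1$, the norm of $a_1y'(t/q)$ in $L_2(I_n)$ is $d_{n+1}$. Hence
$d_{n+1}\le d_n+\eta_n+Cq^{-n/2}\mu_N$ for $n\ge N$, and so
\begin{equation}\label{dn}
d_n\le d_N+\sum_{k=N}^{n-1}\eta_k+C\mu_N\le d_N+\sqrt n\,U+C\mu_N,\qquad n\ge N,
\end{equation}
with $C$ independent of $N$. Writing $|I_n|$ for the length of $I_n$, we obtain
\[
\mu_N\le|y(q^{-N}T_1)|+\sum_{n\ge N}|I_n|^{1/2}d_n\le C_N'U+C'q^{-N/2}\mu_N .
\]
Fix $N$ so large that $C'q^{-N/2}\le1/2$. Then $\mu_N\le CU$ and
$d_n\le C\sqrt{n+1}\,U$ for all $n$. For $r<2$, H\"older's inequality gives
$\|y'\|_{L_r(I_n)}\le|I_n|^{1/r-1/2}d_n$, and these bounds are summable. Together
with Lemma~\ref{Lsteps}(b), this proves
\begin{equation}\label{apr}
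\|y\|_{W_r^1(\T)}\le C_r\|\ell y\|,\qquad y\in\widehat\V,\quad 1\le r<2 .
\end{equation}
Since $(\eta_k)\in\ell_2$, the first inequality in \eqref{dn} also gives
$d_n=o(\sqrt n)$.

The operator $\ell:W_1^1(\T)\to L_1(\T)$ is bounded. Therefore \eqref{apr} shows
that $\widehat\V$ is a Hilbert space with the norm $\J^{1/2}$, and that
$y\mapsto y(v_0)$ is a continuous functional on it.

\smallskip
\emph{Step 2: $\V$ is dense in $\widehat\V$.} For $N\ge1$, let
$\chi_N=\max\{2-n/N,0\}$ on $I_n$ for $n\ge N$, and let $\chi_N=1$ on the rest of
$\T$. Given $y\in\widehat\V$, define $y^N\in\V$ by $(y^N)'=\chi_Ny'$ and $y^N=y$
for $|x|\ge q^{-N}T_1$. Then $y^N\to y$ uniformly, and
\[
A(\chi_Ny')=\chi_NAy'+a\,(\chi_N\circ\sigma-\chi_N)\,(y'\circ\sigma).
\]
Since $Ay'=\ell y-by-c\,(y\circ\sigma)\in L_2(\T)$, the first term tends to $Ay'$
in $L_2(\T)$. The squared norm of the second term is
\[
\frac1{N^2}\sum_{n=N}^{2N-1}d_{n+1}^2,
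\]
which tends to zero because $d_n^2=o(n)$. Thus $\ell y^N\to\ell y$ in $L_2(\T)$.
Adding $(y(v_0)-y^N(v_0))\Phi$ to $y^N$, we can also keep the value at the root
fixed.

\smallskip
\emph{Step 3: conclusion.} The closed hyperplane $\{y(v_0)=y_0\}$ of $\widehat\V$
has a unique element $\hat y$ of least norm, and $\J(\hat y)\le y_0^2\J(\Phi)$.
This element is characterized by orthogonality to $\{w\in\widehat\V:w(v_0)=0\}$.
By Step~2, this is the same as orthogonality to $\W$. Now Lemma~\ref{Lgreen} and
\eqref{apr} give (a).

On the hyperplane we have $\J(y)=\J(\hat y)+\J(y-\hat y)$, and the admissible
functions of \eqref{var} are dense in it. With \eqref{apr}, this gives (b).

By (a) and Lemma~\ref{Ladj}, $\ell\hat y$ is bounded on $e_1$. Hence so is
$A\hat y'$. Let $g$ be the bounded solution of $Ag=A\hat y'$ on $e_1$ given by
Lemma~\ref{Lent}(a), and put $\zeta=t^{1/2}(\hat y'-g)$. Then
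$\zeta(t)+\sqrt q\,a_1\zeta(t/q)=0$, which is the relation in (c). It implies that
$\int_{I_n}\zeta^2\,dt/t$ does not depend on $n$. So $\hat y\in\V$ if and only if
$\zeta=0$. By (b), $\hat y$ is the only possible solution of \eqref{var}, and (c)
follows.
\end{proof}

\begin{example}
For problem \eqref{int} with $b=c=0$ and $|a|=q^{-1/2}$, direct substitution in
$\B$ gives
\[
u=-\frac{(1+aq)y_0}{T},\qquad
\hat y'(t)=\frac{u}{1+a}\bigl(1-(-a)^{-n}\bigr)\quad\text{for } q^{-n-1}T<t<q^{-n}T,\ n\ge0.
\]
For $y_0\ne0$, the optimal control is constant, while $|\hat y'|$ grows like
$t^{-1/2}$ as $t\to0$. The infimum $(1+aq)^2y_0^2/T$ is not attained in
$W_2^1[0,T]$.
\end{example}

\end{document}
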